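\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\av}{\mathbf{a}}

\title{The Per-Worker Load of Multiple-Function Approximate Coded Computing: Tree Constructions and Converse Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coded computing can evaluate $L$ different functions on disjoint groups of data blocks in one round despite $s$ stragglers. Existing single-round schemes either give each function its own $s$ spare workers, or share the spare workers and make every worker evaluate all $L$ functions. We study the tradeoff between the number of workers $N$ and the load $t$, the number of functions per worker. Our model has linear encoding and decoding, one share and one response per worker, and exact real arithmetic. We propose a construction that places the functions on a tree. For polynomials of degree $d$ and $K$ blocks in groups of size $\kappa\ge s/d$, it attains any positive error with $dK+s+L$ workers and load $\lceil\log_2(L+1)\rceil$. We then derive converse bounds for inputs of dimension at least $d$. As $\kappa\to\infty$ with $L$ and $\mu=d\kappa/s$ fixed, every scheme with nontrivial accuracy satisfies $dK/N\le1-(1+\mu)^{-t}+o(1)$, and complete trees meet this bound for integer $\mu$. In this limit, the least load that attains the optimal number of workers is exactly $\lceil\log_{1+\mu}(1+\mu L)\rceil$ for integer $\mu$, and is within a factor of four of this value for every $\mu$. In contrast, no zero-error scheme attains that number with load below $L$. The results on approximate recovery extend to bounded analytic functions on a polydisc as the error tends to zero, with workers evaluating Taylor polynomials. The construction uses widely separated scales, and we do not claim that it is numerically stable.
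\end{abstract}

\section{Introduction}
\label{sec:intro}

A distributed computation is often delayed by a few slow workers, called stragglers. Coded computing avoids waiting for them by distributing redundant, coded tasks~\cite{lee,tandon}. For a polynomial of degree $d$ and $K$ data blocks, Lagrange coded computing (LCC)~\cite{lcc} tolerates $s$ stragglers with $d(K-1)+1+s$ workers. Non-polynomial functions can be replaced by polynomial approximants~\cite{so}, or treated directly by Berrut approximated coded computing (BACC)~\cite{bacc} and its spline-based successors~\cite{gcc,bspline}. In each of these schemes, all workers evaluate the same function.

Multi-task workloads instead apply $L$ different functions to different groups of blocks. If the workers are divided among the functions, each function needs its own $s$ spare workers, or $Ls$ in total. Kim, Kruglik, and Kiah~\cite{kkk} showed that polynomial functions can share one set of spare workers, by letting each worker return a masked sum of all $L$ evaluations. Borah \emph{et al.}~\cite{source} carried this idea to approximate computing over the reals and introduced masks built from the Berrut basis. As recorded in~\cite[Table~I]{source}, sharing has a cost: each worker must now hold and evaluate $L$ functions instead of one. We call this number the \emph{load}. Since each function must be held by more than $s$ workers, a scheme with $N$ workers has load at least $L(s+1)/N$, as in gradient coding~\cite{tandon}. This count can be as small as a constant, and we are not aware of any other bound on the load for this problem.

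We show that a load of $L$ is the price of exact recovery, and that allowing an arbitrarily small error can reduce it exponentially. We consider linear encoding and decoding in exact real arithmetic, and our converse bounds assume inputs of dimension at least $d$. The contributions are the following. (i) We propose a tree construction in which each worker evaluates only the functions on one path to the root. If the functions are polynomials of degree at most $d$ and every group has at least $s/d$ blocks, it achieves any positive error with $dK+s+L$ workers and load $\lceil\log_2(L+1)\rceil$. For other functions, the error of a degree-$d$ approximant is added (see Sections~\ref{subsec:tree} and~\ref{subsec:error}). (ii) We prove converse bounds that allow arbitrary computation at the workers. For large groups of equal size $\kappa$, with $L$ and $\mu=d\kappa/s$ fixed, the redundant fraction $1-dK/N$ at load $t$ is asymptotically at least $(1+\mu)^{-t}$ under approximate recovery, and at least $(1+\mu t)^{-1}$ under exact recovery (see Section~\ref{subsec:converse}). (iii) In the same regime, we determine the least load at which approximate recovery needs only the optimal $(1+o(1))(dK+s)$ workers. It equals $\lceil\log_{1+\mu}(1+\mu L)\rceil$ for integer $\mu$, and is within a factor of four of this value otherwise. The same holds for bounded analytic functions on a polydisc as the error tends to zero (see Section~\ref{subsec:optimal}).

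Several ingredients come from earlier work. Jeong \emph{et al.}~\cite{jeong} moved evaluation points close together to nearly halve the recovery threshold of coded matrix multiplication at an arbitrarily small error. This device is related to border rank~\cite{bini} and has a cost in precision~\cite{price}. We apply it at every level of a tree. Cauchy-type factors separate desired terms from interference in cross-subspace alignment codes~\cite{csa}, and nested groups of nodes appear in codes with hierarchical locality~\cite{hier}. Our converse bounds start from products of linear forms, as do the converse for LCC~\cite{lcc} and the product Singleton bound~\cite{randriam}.

\section{System Model and Problem Formulation}
\label{sec:model}

A master holds data blocks $\X_1,\ldots,\X_K\in[-1,1]^m$ and is connected to $N$ workers, of which any $s\ge1$ may fail to respond. Write $[K]\triangleq\{1,\ldots,K\}$. The nonempty groups $G_1,\ldots,G_L$ partition $[K]$, and $K_\ell\triangleq|G_\ell|$. Given real-valued functions $\psi_1,\ldots,\psi_L$, the master wants $\psi_\ell(\X_k)$ for all $\ell\in[L]$ and $k\in G_\ell$. Matrix inputs are viewed as vectors, and vector outputs are treated entry by entry. A \emph{scheme} has three steps.

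\subsubsection{Encoding}
For each $n\in[N]$, the master uses a vector $\av_n=(a_{n1},\ldots,a_{nK})\in\mathbb R^K$ to form one share
\[
\uu_n=\sum_{k=1}^K a_{nk}\X_k .
\]

\subsubsection{Distribution of Shares and Joint Computation}
Worker $n$ holds the functions indexed by a set $\Lambda_n\subseteq[L]$. It receives $\uu_n$ and returns one real number $y_n$, which may depend in any way on $\uu_n$ and $(\psi_\ell)_{\ell\in\Lambda_n}$. The scheme has \emph{load} $t$ if $|\Lambda_n|\le t$ for all $n$. The set of workers that hold $\psi_\ell$ is $\W_\ell\triangleq\{n:\ell\in\Lambda_n\}$.

\subsubsection{Reconstruction}
When the workers in $\mathcal S\subseteq[N]$ respond, where $|\mathcal S|\ge N-s$, the master outputs
\[
\widehat Y_k=\sum_{n\in\mathcal S}w^{\mathcal S}_{kn}\,y_n,\qquad k\in[K].
\]

The vectors $\av_n$, the sets $\Lambda_n$, and the real weights $w^{\mathcal S}_{kn}$ depend on neither the data nor the functions. The single-round schemes of~\cite{source} have this form. The \emph{error} of a scheme on a function class $\mathcal C$ is the supremum of $|\widehat Y_k-\psi_\ell(\X_k)|$ over all $\psi_1,\ldots,\psi_L\in\mathcal C$, all data, all $\mathcal S$, and all $\ell\in[L]$ and $k\in G_\ell$.

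We use two classes. For $d\ge1$, the class $\mathcal P_d$ consists of the polynomials of total degree at most $d$ whose absolute value is at most $1$ on $[-1,1]^m$. Always returning zero gives error $1$ on $\mathcal P_d$, so only errors below $1$ are nontrivial. For $\rho>1$, the class $\mathcal A_\rho$ consists of the functions that extend holomorphically to the polydisc $\{\mathbf z\in\mathbb C^m:\|\mathbf z\|_\infty<\rho\}$ with modulus at most $1$. The question that we address is: \emph{How many workers are needed at load $t$, and how small can the load be if the number of workers is to remain that of a single-function computation?}

\section{Distributed Computing Schemes for Multiple Functions with Limited Load}
\label{sec:schemes}

This section first describes what the known constructions give under a load constraint, and then introduces the tree construction. Table~\ref{tab:schemes} compares them.

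\subsection{Partitioned and Product-Based Approaches}
\label{subsec:baseline}

Let the functions be polynomials of degree at most $d$, and let $K_\ell=\kappa$ for all $\ell$. In the product-based construction~\cite{kkk}, $\uu(z)$ is the Lagrange interpolant with $\uu(\alpha_k)=\X_k$, and each worker returns one value of
\[
\sum_{\ell=1}^L\psi_\ell(\uu(z))\prod_{k\notin G_\ell}(z-\alpha_k).
\]
This polynomial has degree at most $d(K-1)+K-\kappa$, so the master can interpolate it and read off the outputs at the points $\alpha_k$. The load is $L$.

If $t$ divides $L$, we can obtain load $t$ by running this construction separately on $L/t$ clusters of $t$ functions. The number of workers is then
\begin{equation}
\label{eq:cluster}
dK+\Big(1-\frac1t\Big)K+\frac Lt\,(s+1-d).
\end{equation}
The case $t=1$ is the worker-partitioned scheme. Each cluster must be prepared to lose $s$ workers, although only $s$ workers are lost in total, so most of the spare responses are never used.

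\begin{table}[t]
\centering
\caption{Single-round schemes for $L$ polynomials of degree $d$ with groups of size $\kappa$.}
\label{tab:schemes}
\footnotesize
\setlength{\tabcolsep}{2.5pt}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|c|c|c|}
\hline
Scheme & Load & Workers beyond $dK$ & Error\\
\hline
Worker-partitioned & $1$ & $L(s+1-d)$ & $0$\\
Product-based~\cite{kkk} & $L$ & $K-\kappa+s+1-d$ & $0$\\
Proposed, $s\le d\kappa$ & $\lceil\log_2(L+1)\rceil$ & $L+s$ & any $\varepsilon>0$\\
\hline
\end{tabular}
\end{table}

\subsection{Proposed Tree Construction}
\label{subsec:tree}

The proposed construction passes the unused responses of several clusters to a further function that they have in common. Its parameters are a degree $d\ge1$, an accuracy $\delta\in(0,1]$, and an integer $g\ge1$. The choice $g=1$ gives the fewest workers, and larger values give milder scales (see Remark~\ref{rem:precision}). Each $\psi_\ell$ is represented by a real polynomial $p_\ell$ of degree at most $d$, with $p_\ell=\psi_\ell$ if $\psi_\ell$ is such a polynomial.

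\subsubsection{Assignment of Functions}
Arrange $[L]$ as the nodes of a rooted forest. Roots have depth $1$, and the height $t$ is the largest depth. Let $T_\ell$ consist of $\ell$ and its descendants. Attach each worker $n$ to one node, and let $\Lambda_n$ consist of that node and its ancestors. The load is then $t$, and $\W_\ell$ is the set of workers attached to nodes of $T_\ell$. We require
\begin{equation}
\label{eq:cond}
|\W_\ell|\ \ge\ s+\sum_{v\in T_\ell}(dK_v+g),\qquad \ell\in[L].
\end{equation}
Thus, each subtree pays for the stragglers once, however many functions it contains.

\subsubsection{Choice of Points}
Define the scales
\begin{equation}
\label{eq:scales}
r_0=1,\qquad r_i=\delta^{2/g}\Big(\frac{r_{i-1}}{18N}\Big)^{8N/g},\quad i\in[t].
\end{equation}
A node $\ell$ of depth $i$ has the center $c_\ell=c+\ell\,r_{i-1}$, where $c$ is the center of its parent, or $c=0$ if $\ell$ is a root. For each $k\in G_\ell$ and each worker $n$ attached to $\ell$, set
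\begin{align*}
\alpha_k&=c_\ell+(L+k)\,r_i,\\
\gamma_k&=c_\ell+(L+K+k)\,r_i,\\
\beta_n&=c_\ell+(L+2K+n)\,r_i .
\end{align*}
All these points are distinct, as shown in the Appendix.

\subsubsection{Encoding and Joint Computation}
With $Q(z)\triangleq\prod_{k=1}^K(z-\gamma_k)$, the encoding function is the rational interpolant
\begin{equation}
\label{eq:encoder}
\uu(z)\triangleq\sum_{k=1}^K\X_k\,\frac{Q(\alpha_k)}{Q(z)}\prod_{j\ne k}\frac{z-\alpha_j}{\alpha_k-\alpha_j},
\end{equation}
so that $\uu(\alpha_k)=\X_k$. The mask of a node $\ell$ of depth $i$ is
\begin{equation}
\label{eq:mask}
M_\ell(z)\triangleq\Big(\frac{\sqrt{r_i}}{z-c_\ell}\Big)^{g}.
\end{equation}
Worker $n$ receives $\uu_n=\uu(\beta_n)$ and returns
\begin{equation}
\label{eq:response}
y_n=\sum_{\ell\in\Lambda_n}M_\ell(\beta_n)\,p_\ell(\uu_n).
\end{equation}

\subsubsection{Reconstruction}
Given the responding set $\mathcal S$, define
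\[
H(z)\triangleq\frac{Q(z)^d\prod_{\ell=1}^L(z-c_\ell)^g}{\prod_{n\in\mathcal S}(z-\beta_n)},
\]
and let $\omega_n$ be the residue of $H$ at $\beta_n$. For $k\in G_\ell$, the master uses the barycentric formula
\begin{equation}
\label{eq:decoder}
\widehat Y_k=\frac{1}{H(\alpha_k)M_\ell(\alpha_k)}\sum_{n\in\mathcal S}\frac{\omega_n\,y_n}{\alpha_k-\beta_n}.
\end{equation}

\begin{remark}
Informally, the factor $\sqrt{r_i}$ in \eqref{eq:mask} serves two purposes. At distance about $r_i$ from $c_\ell$, the mask $M_\ell$ dominates the masks of the ancestors, and so it selects $p_\ell$ at the encoding points of $G_\ell$. At distance about $r_{i-1}$, the same mask is negligible, and the workers of $T_\ell$ look like a single point. The responses that $T_\ell$ does not need then act as derivative evaluations, at that point, of the computation of the parent.
\end{remark}

\section{Theoretical Analysis}
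\label{sec:analysis}

We first bound the error of the tree construction. We then bound the number of workers of an arbitrary scheme from below, and finally compare the two. The proofs of the theorems are given in the Appendix.

\subsection{Approximation Error of the Tree Construction}
\label{subsec:error}

\begin{theorem}
\label{thm:tree}
Suppose that \eqref{eq:cond} holds, and that the absolute values of the coefficients of each $p_\ell$ sum to at most $P$. Then, for all data in $[-1,1]^m$, every $\mathcal S$ with $|\mathcal S|\ge N-s$, and all $\ell\in[L]$ and $k\in G_\ell$, the estimate \eqref{eq:decoder} satisfies
\[
\big|\widehat Y_k-\psi_\ell(\X_k)\big|\le\sup_{[-1,1]^m}|\psi_\ell-p_\ell|+\delta P .
\]
\end{theorem}

For given $m$ and $d$, the coefficients of the polynomials in $\mathcal P_d$ are uniformly bounded. Hence the error on $\mathcal P_d$ can be made arbitrarily small without changing $N$ or the load.

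\begin{corollary}
\label{cor:workers}
Suppose that the forest consists of $q$ trees and that each node $\ell$ has at most $1+(dK_\ell+g)/s$ children. Then \eqref{eq:cond} can be met with
\[
N=dK+gL+qs .
\]
In particular, if $dK_\ell+1\ge s$ for all $\ell$, then every error $\varepsilon>0$ on $\mathcal P_d$ is achievable with $dK+L+s$ workers and load $\lceil\log_2(L+1)\rceil$.
\end{corollary}

\begin{proof}
If node $\ell$ has $e_\ell$ children, attach $dK_\ell+g+(1-e_\ell)s\ge0$ workers to it. Since $\sum_{v\in T_\ell}(1-e_v)=1$, condition \eqref{eq:cond} holds with equality. Summing over the roots gives $N$. For the last claim, take $g=1$ and one binary tree of minimum height.
\end{proof}

\begin{remark}
\label{rem:precision}
By \eqref{eq:scales}, the coefficients in \eqref{eq:encoder}--\eqref{eq:decoder} have magnitudes between $2^{-B}$ and $2^{B}$, where $B=O\big((8N/g)^t(N\log N+\log(1/\delta))\big)$. If $t$ is fixed and $g$ is a fixed small fraction of $N$, this becomes $O(N\log N+\log(1/\delta))$, with a large constant. The construction therefore establishes what is possible in exact arithmetic. It is not intended for standard floating-point formats.
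\end{remark}

\subsection{Converse Bounds for Approximate and Exact Recovery}
\label{subsec:converse}

Both bounds below concern a class $\mathcal C$ that satisfies
\begin{equation}
\label{eq:class}
m\ge d\quad\text{and}\quad \pm\,\eta\,x_1x_2\cdots x_d\in\mathcal C
\end{equation}
for some $\eta>0$. When $m\ge d$, this holds for $\mathcal P_d$ with $\eta=1$, and for $\mathcal A_\rho$ with $\eta=\rho^{-d}$.

\begin{theorem}
\label{thm:converse}
Assume \eqref{eq:class}, and consider a scheme whose error on $\mathcal C$ is less than $\eta$. Suppose that $\theta\triangleq(dN/s^2)^{1/3}<1$. Then
\begin{equation}
\label{eq:basic}
N\ge(1-\theta)(dK+s)
\end{equation}
and
\begin{equation}
\label{eq:entropy}
\frac1N\sum_{n=1}^N\sum_{\ell\in\Lambda_n}\ln\Big(1+\frac{dK_\ell}{s}\Big)\ge\ln\frac{N}{N-(1-\theta)dK}.
\end{equation}
In particular, if $K_\ell=\kappa$ for all $\ell$ and the load is $t$, then
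\begin{equation}
\label{eq:tradeoff}
(1-\theta)\,\frac{dK}{N}\le1-\Big(\frac{s}{s+d\kappa}\Big)^{t}.
\end{equation}
\end{theorem}

Theorem~\ref{thm:converse} assumes no tree structure, no particular form of the responses, and no bound on the coefficients. By \eqref{eq:entropy}, the bound \eqref{eq:tradeoff} also holds with $t$ replaced by the average of $|\Lambda_n|$. For exact recovery, the redundancy decays much more slowly with the load.

\begin{theorem}
\label{thm:exact}
Assume \eqref{eq:class} and $s\ge d$. Every scheme with load $t$ and zero error on $\mathcal C$ satisfies
\[
N\ge dK+\frac Lt\,(s+1-d).
\]
\end{theorem}

Under these assumptions, for equal groups and $t$ dividing $L$, the clustered scheme \eqref{eq:cluster} is therefore within $K$ workers of the best exact scheme for $\mathcal P_d$.

\subsection{Optimal Load and Comparison with Exact Recovery}
\label{subsec:optimal}

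Let $K_\ell=\kappa$ for all $\ell$. Denote by $N_\varepsilon(t)$ the least number of workers in a scheme with load $t$ and error at most $\varepsilon$ on $\mathcal P_d$. We fix $L$ and the ratio
\[
\mu\triangleq d\kappa/s,
\]
and consider any sequence of instances with $\kappa\to\infty$. The degree $d$, the dimension $m\ge d$, and the error $\varepsilon\in(0,1)$ may vary along the sequence.

\begin{theorem}
\label{thm:main}
In this regime, the following statements hold.
\begin{enumerate}
\item[(a)] Without a load constraint, the optimal number of workers is $N_\varepsilon(L)=(1+o(1))(dK+s)$.
\item[(b)] For every $t\in[L]$,
\[
N_\varepsilon(t)\ge(1-o(1))\,\frac{dK}{1-(1+\mu)^{-t}} .
\]
This bound is asymptotically tight if $\mu$ is an integer and $((1+\mu)^t-1)/\mu$ divides $L$.
\item[(c)] Let $t^*$ be the least $t$ with $N_\varepsilon(t)=(1+o(1))(dK+s)$, and let $\tau\triangleq\log_{1+\mu}(1+\mu L)$. Then $\lceil\tau\rceil\le t^*\le4\tau$. If $\mu$ is an integer, then, for every $L$,
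\[
t^*=\big\lceil\log_{1+\mu}(1+\mu L)\big\rceil .
\]
\item[(d)] For exact recovery, $N_0(t)\ge(1-o(1))(dK+Ls/t)$. Hence no exact scheme with load $t<L$ uses only $(1+o(1))(dK+s)$ workers.
\end{enumerate}
\end{theorem}

For analytic functions, the accuracy takes the place of the degree.

\begin{corollary}
\label{cor:analytic}
Fix $\rho>1$. Parts (a)--(c) of Theorem~\ref{thm:main} remain true when the error is measured on $\mathcal A_\rho$, provided that $\varepsilon\to0$, $d=\lceil\log_\rho(1/\varepsilon)\rceil-1$, and $m\ge d$.
\end{corollary}

\begin{proof}
We have $\rho^{-d-1}\le\varepsilon<\rho^{-d}$. Let $\psi\in\mathcal A_\rho$ and $\mathbf x\in[-1,1]^m$. Cauchy's estimate for $\zeta\mapsto\psi(\zeta\mathbf x)$ bounds the homogeneous part of $\psi$ of degree $j$ at $\mathbf x$ by $\rho^{-j}$. The Taylor polynomial of degree $d+C$ thus has error at most $\rho^{-d-C}/(\rho-1)$, which is at most $\varepsilon/2$ for an integer $C\ge0$ that depends only on $\rho$. Each of its coefficients has modulus at most $1$, so one $\delta$ gives $\delta P\le\varepsilon/2$ on all of $\mathcal A_\rho$. Using degree $d+C$ with the forests in the proof of Theorem~\ref{thm:main} adds $CK=o(dK)$ workers, and the upper bounds follow. The lower bounds follow as in that proof from Theorem~\ref{thm:converse} with $\eta=\rho^{-d}$.
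\end{proof}

\section{Numerical Illustration}
\label{sec:numerical}

The values in this section are evaluations of the formulas above and involve no simulation. Table~\ref{tab:numbers} considers $L=15$ polynomials of degree $d=4$ in $m\ge4$ variables, with $\kappa=8$ and $s=33$. The proposed construction uses $g=1$ and forests of binary trees. At load $4$, it needs $528$ workers, whereas every exact scheme needs at least $593$. By Theorem~\ref{thm:exact}, an exact scheme with $528$ workers would need load at least $10$. The product-based construction uses $622$ workers at load $15$. At load $1$, there is no redundancy to share, and the worker-partitioned scheme is better than the proposed one.

\begin{table}[t]
\centering
\caption{Number of workers for $L=15$, $d=4$, $\kappa=8$, $s=33$.}
\label{tab:numbers}
\footnotesize
\setlength{\tabcolsep}{3.5pt}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{|l|c|c|c|c|c|c|}
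\hline
Load $t$ & 1 & 2 & 3 & 4 & 5 & 15\\
\hline
Clustered scheme \eqref{eq:cluster} & 930 & -- & 710 & -- & 666 & 622\\
Lower bound, exact recovery & 930 & 705 & 630 & 593 & 570 & 510\\
Proposed, any $\varepsilon>0$ & 990 & 660 & 594 & 528 & 528 & 528\\
\hline
\end{tabular}
\end{table}

The gap widens with $L$. In the regime of Theorem~\ref{thm:main} with $\mu=1$ and $L=1023$, load $10$ is necessary and sufficient to attain the optimal number of workers under approximate recovery. Under exact recovery, even load $1022$ is insufficient.

\section{Summary and Future Directions}
\label{sec:summary}

We studied how many functions each worker must evaluate in single-round coded computing with linear encoding and decoding. For large equal groups and inputs of dimension at least $d$, the optimal redundancy decays exponentially in the load under approximate recovery, until it reaches that of a single function. Under exact recovery, it decays no faster than the inverse of the load. We determined the optimal load exactly when $d\kappa/s$ is an integer, and only up to a factor of four otherwise. Closing this gap is one open problem. Two others are to find how much of the gain survives at a fixed word length, and whether it is available when the workers must evaluate non-polynomial functions directly, as in~\cite{source}.

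\appendix

\subsection{Proof of Theorem~\ref{thm:tree}}

It suffices to show that $|\widehat Y_k-p_\ell(\X_k)|\le\delta P$. Summing \eqref{eq:cond} over the roots gives $dK+gL\le N$. In particular, $K+L\le N$ and $g\le N$. By \eqref{eq:scales},
\begin{equation}
\label{eq:scalefacts}
r_i^{g/2}=\delta\Big(\frac{r_{i-1}}{18N}\Big)^{4N},\qquad r_i\le\frac{r_{i-1}}{(18N)^8}.
\end{equation}

\emph{Distances between the points.}
Call the points $c_v,\alpha_j,\gamma_j,\beta_n$ \emph{marked}, and say that each belongs to the node at which it was defined. Every marked point is given as $\sum_{j=0}^t x_jr_j$ with integer digits $0\le x_j\le L+2K+N\le3N$. If the path from the root to its node is $v_1,\ldots,v_i$, its digits are $v_1,\ldots,v_i,x_i,0,\ldots,0$. Here $x_i=0$ for the center, and the other points of the node have distinct digits $x_i>L$. Thus, different marked points have different digit strings. Moreover, for a node $v$ of depth $i$, a marked point belongs to a node of $T_v$ if and only if its digits in positions $0,\ldots,i-1$ are those of $c_v$.

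By \eqref{eq:scalefacts}, we have $3N\sum_{j'\ge j}r_{j'}\le4Nr_j$ for all $j$, and $4Nr_j\le r_{j-1}/4$ for $j\ge1$. Hence, if two marked points $x,x'$ first differ in position $j$, then
\begin{equation}
\label{eq:dist}
\tfrac34\,r_j\le|x-x'|\le4Nr_j .
\end{equation}
For a node $v$ of depth $i$, let $\Gamma_v$ be the positively oriented circle $|z-c_v|=r_{i-1}/2$. The marked points of $T_v$ are within $r_{i-1}/4$ of $c_v$, and all others are at distance at least $3r_{i-1}/4$ from $c_v$. Therefore, $\Gamma_v$ encloses exactly the marked points of $T_v$, and
\begin{equation}
\label{eq:circle}
r_{i-1}/4\le|z-x|\le5N
\end{equation}
for all $z\in\Gamma_v$ and all marked points $x$.

\emph{An identity for the error.}
Fix $\ell$ and $k\in G_\ell$. For $v\in[L]$, define
\[
I_v\triangleq\frac1{2\pi\mathrm i}\oint_{\Gamma_v}\frac{H(z)M_v(z)\,p_v(\uu(z))}{z-\alpha_k}\,dz .
\]
The function $Q(z)^dp_v(\uu(z))$ is a polynomial, and $H$ cancels the pole of $M_v$. The integrand thus has no singularities other than at most simple poles at $\alpha_k$ and at $\beta_n$, $n\in\mathcal S$. The residue theorem gives
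\begin{align*}
I_v={}&\mathbf 1[\ell\in T_v]\,H(\alpha_k)M_v(\alpha_k)\,p_v(\X_k)\\
&-\sum_{n\in\mathcal S\cap\W_v}\frac{\omega_nM_v(\beta_n)\,p_v(\uu_n)}{\alpha_k-\beta_n}.
\end{align*}
Summing over $v$ and using \eqref{eq:response} and \eqref{eq:decoder}, we obtain
\begin{equation}
\label{eq:identity}
\begin{aligned}
\widehat Y_k-p_\ell(\X_k)={}&\sum_{v\ne\ell:\ \ell\in T_v}\frac{M_v(\alpha_k)}{M_\ell(\alpha_k)}\,p_v(\X_k)\\
&-\sum_{v=1}^L\frac{I_v}{H(\alpha_k)M_\ell(\alpha_k)} .
\end{aligned}
\end{equation}

\emph{The denominators.}
Let $\ell_1,\ldots,\ell_h=\ell$ be the path from the root to $\ell$. For a marked point $x\ne\alpha_k$, let $j(x)$ be the number of subtrees among $T_{\ell_1},\ldots,T_{\ell_h}$ that contain the node of $x$. Then $x$ and $\alpha_k$ first differ in position $j(x)$, and $r_{j(x)}=\prod_{j=1}^{j(x)}(r_j/r_{j-1})$.

Among the marked points of $T_{\ell_j}$, the function $H$ has $z_j=\sum_{v\in T_{\ell_j}}(dK_v+g)$ zeros, counted with multiplicity, and $q_j=|\mathcal S\cap\W_{\ell_j}|$ poles. Condition \eqref{eq:cond} gives $q_j\ge z_j$ for every straggler pattern. In total, $H$ has at most $N$ zeros and at most $N$ poles in $\mathbb C$. Applying \eqref{eq:dist} to each factor of $H(\alpha_k)$ yields
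\begin{equation}
\label{eq:Hlower}
|H(\alpha_k)|\ge\Big(\frac{3}{16N}\Big)^{N}\prod_{j=1}^h\Big(\frac{r_{j-1}}{r_j}\Big)^{q_j-z_j}\ge(6N)^{-N}.
\end{equation}
Since $\alpha_k-c_\ell=(L+k)r_h\le Nr_h$, we also have
\begin{equation}
\label{eq:Mlower}
|M_\ell(\alpha_k)|\ge(N\sqrt{r_h})^{-g}\ge1 .
\end{equation}

\emph{The first sum in \eqref{eq:identity}.}
Let $v=\ell_j$ with $j<h$. By \eqref{eq:dist}, $|\alpha_k-c_v|\ge3r_j/4$. Using \eqref{eq:Mlower}, $r_j\ge r_{h-1}$, and \eqref{eq:scalefacts}, we get
\[
\Big|\frac{M_v(\alpha_k)}{M_\ell(\alpha_k)}\Big|\le\Big(2N\sqrt{\frac{r_h}{r_j}}\Big)^{g}\le\Big(\frac{2N}{r_{h-1}}\Big)^{N}r_h^{g/2}\le\frac{\delta}{3^{N}}.
\]
As $|p_v(\X_k)|\le P$, each term has modulus at most $3^{-N}\delta P$.

\emph{The second sum in \eqref{eq:identity}.}
Let $v$ have depth $i$, put $R=r_{i-1}\le1$, and let $z\in\Gamma_v$. For distinct $j,j'\in[K]$, the points $\alpha_j$ and $\gamma_j$ belong to the same node, so they first differ from $\alpha_{j'}$ in the same position. By \eqref{eq:dist}, $|\alpha_{j'}-\gamma_j|\le6N|\alpha_{j'}-\alpha_j|$ and $|\alpha_{j'}-\gamma_{j'}|\le6N$. Hence
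\[
\frac{|Q(\alpha_{j'})|}{\prod_{j\ne j'}|\alpha_{j'}-\alpha_j|}\le(6N)^K .
\]
Together with \eqref{eq:encoder} and \eqref{eq:circle}, this gives
\[
\|\uu(z)\|_\infty\le K(6N)^K(5N)^{K-1}\Big(\frac4R\Big)^K\le\Big(\frac{120N^2}{R}\Big)^K .
\]
Since $|p_v(\mathbf x)|\le P\max\{1,\|\mathbf x\|_\infty\}^d$ on $\mathbb C^m$ and $dK\le N$, it follows that $|p_v(\uu(z))|\le P(120N^2/R)^N$. By \eqref{eq:circle} and \eqref{eq:mask}, we further have $|z-\alpha_k|\ge R/4$ and
\[
|H(z)|\le\Big(\frac{20N}{R}\Big)^N,\qquad |M_v(z)|\le\Big(\frac2R\Big)^Nr_i^{g/2}.
\]
The radius of $\Gamma_v$ is $R/2$. Combining these bounds with \eqref{eq:Hlower}, \eqref{eq:Mlower}, and \eqref{eq:scalefacts}, we obtain
\[
\frac{|I_v|}{|H(\alpha_k)M_\ell(\alpha_k)|}\le2P\Big(\frac{28800N^4}{R^3}\Big)^Nr_i^{g/2}\le\frac{2\delta P}{3^N},
\]
because $18^4>3\cdot28800$.

Each sum in \eqref{eq:identity} has at most $L\le N$ terms. The error is therefore at most $3N\cdot3^{-N}\delta P\le\delta P$. \hfill$\square$

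\subsection{Proof of Theorem~\ref{thm:converse}}

We use three lemmas. The first one converts linear dependencies among the shares into a lower bound on the error.

\begin{lemma}
\label{lem:cover}
Assume \eqref{eq:class}. Let $k\in G_\ell$ and $\lambda^{(1)},\ldots,\lambda^{(d)}\in[-1,1]^K$. Suppose that $\prod_{j=1}^d\langle\av_n,\lambda^{(j)}\rangle=0$ for all but at most $s$ workers $n\in\W_\ell$. Then the error on $\mathcal C$ is at least $\eta\prod_{j=1}^d|\lambda^{(j)}_k|$.
\end{lemma}

\begin{proof}
Let the exceptional workers be the stragglers. Draw independent uniform signs $\sigma_0,\ldots,\sigma_d$. Set $\psi_\ell=\sigma_0\eta\,x_1\cdots x_d$, let all other functions equal $\eta\,x_1\cdots x_d$, and take
\[
\X_i=\big(\sigma_1\lambda^{(1)}_i,\ldots,\sigma_d\lambda^{(d)}_i,0,\ldots,0\big),\qquad i\in[K].
\]
For $j\in[d]$, the $j$th entry of $\uu_n$ is $\sigma_j\langle\av_n,\lambda^{(j)}\rangle$. If $n\notin\W_\ell$, then $y_n$ does not depend on $\sigma_0$. If $n\in\W_\ell$ responds, then $\langle\av_n,\lambda^{(j)}\rangle=0$ for some $j$, and $y_n$ does not depend on $\sigma_j$. By linearity of the decoder, $\mathbb E[\sigma_0\cdots\sigma_d\,\widehat Y_k]=0$. On the other hand, $\mathbb E[\sigma_0\cdots\sigma_d\,\psi_\ell(\X_k)]=\eta\prod_j\lambda_k^{(j)}$. Some choice of signs therefore gives at least the claimed error.
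\end{proof}

Call $k\in[K]$ \emph{free} for a set $B\subseteq[N]$ if some $\lambda\in[-1,1]^K$ satisfies $\lambda_k=1$ and $\langle\av_n,\lambda\rangle=0$ for all $n\in B$. Every index is free for the empty set, and an index that is free for $B$ is free for all subsets of $B$.

\begin{lemma}
\label{lem:free}
At most $|B|$ indices are not free for $B$.
\end{lemma}

\begin{proof}
The polytope of all $\lambda\in[-1,1]^K$ with $\langle\av_n,\lambda\rangle=0$ for $n\in B$ is nonempty and bounded, so it has a vertex $\lambda$. At a vertex, $K$ linearly independent constraints are active. Hence at least $K-|B|$ coordinates of $\lambda$ equal $\pm1$. Each of these indices is free, as witnessed by $\lambda$ or $-\lambda$.
\end{proof}

From now on, we work under the hypotheses of Theorem~\ref{thm:converse} and write
\[
s'=(1-\theta)s,\qquad D_\ell=(1-\theta)dK_\ell,\qquad D=\sum_{\ell=1}^LD_\ell .
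\]

\begin{lemma}
\label{lem:hall}
Let $\xi\in[0,1]^N$ and $F\subseteq[L]$ satisfy $\sum_{n\in\W_\ell}(1-\xi_n)\le s'$ for all $\ell\in F$. Then
\[
\sum_{n=1}^N\xi_n\ge\sum_{\ell\in F}D_\ell .
\]
\end{lemma}

\begin{proof}
Form disjoint random sets $B_1,\ldots,B_d$ as follows. Independently for each $n$, put worker $n$ into $B_j$ with probability $\xi_n/d$ for each $j$, and into none of the sets with probability $1-\xi_n$.

Fix $\ell\in F$ and $k\in G_\ell$. Let $Z(B)$ be the least number of workers whose removal from $B$ makes $k$ free. For every outcome,
\[
\Big|\W_\ell\setminus\bigcup_{j=1}^dB_j\Big|+\sum_{j=1}^dZ(B_j)>s,
\]
since otherwise Lemma~\ref{lem:cover} would give an error of at least $\eta$. The first term has mean at most $s'$, and the sets $B_j$ are identically distributed. Thus, $\mathbb E[Z(B_1)]\ge\theta s/d$.

We use the following case of the Efron--Stein inequality~\cite[Theorem~3.1]{blm}. If a function of independent Bernoulli variables with means $\pi_n$ changes by at most $1$ when one variable is changed, then its variance is at most $\sum_n\pi_n(1-\pi_n)$. Since $Z(B)\le Z(B\cup\{n\})\le Z(B)+1$, the variance of $Z(B_1)$ is at most $N/d$. Chebyshev's inequality now gives
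\[
\Pr[Z(B_1)=0]\le\frac{N/d}{(\theta s/d)^2}=\frac{dN}{\theta^2s^2}=\theta .
\]
Hence $k$ fails to be free for $B_1$ with probability at least $1-\theta$. The expected number of indices that are not free for $B_1$ is therefore at least $(1-\theta)\sum_{\ell\in F}K_\ell$. By Lemma~\ref{lem:free}, it is at most $\mathbb E|B_1|=\sum_n\xi_n/d$.
\end{proof}

We now prove the theorem. Put $n_\ell=|\W_\ell|$. Lemma~\ref{lem:cover} with all-one vectors shows that $N\ge n_\ell>s$. Lemma~\ref{lem:hall} with $F=[L]$ and $\xi_n=1-s'/N$ gives $N-s'\ge D$. This is \eqref{eq:basic}, and it shows that $D<N$.

Write $x_+=\max\{x,0\}$, and define
\[
\Phi(\nu)\triangleq\sum_{\ell=1}^L\min\{D_\ell,(\nu n_\ell-s')_+\},\qquad\nu>0 .
\]
For $\nu\in(0,1]$, let $F=\{\ell:\nu n_\ell-s'<D_\ell\}$, and define $\xi$ by
\[
1-\xi_n=\min\big(\{\nu\}\cup\{s'/n_\ell:\ell\in F\cap\Lambda_n\}\big).
\]
The hypothesis of Lemma~\ref{lem:hall} holds, and
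\[
\xi_n\le1-\nu+\sum_{\ell\in F\cap\Lambda_n}(\nu-s'/n_\ell)_+ .
\]
Summing over $n$ and applying the lemma, we obtain
\[
\sum_{\ell\in F}D_\ell\le N(1-\nu)+\sum_{\ell\in F}(\nu n_\ell-s')_+ .
\]
Adding $\sum_{\ell\notin F}D_\ell$ to both sides gives $D\le N(1-\nu)+\Phi(\nu)$. In particular, $\Phi(1)\ge D$. Since $\Phi$ is nonnegative and nondecreasing, it follows that, for all $\nu>0$,
\begin{equation}
\label{eq:profile}
\Phi(\nu)\ge\min\big\{D,(\nu N-(N-D))_+\big\}.
\end{equation}
For $a,b,c>0$, integration by parts gives
\[
\int_0^\infty\frac{\min\{c,(\nu b-a)_+\}}{\nu^2}\,d\nu=\int_{a/b}^{(a+c)/b}\frac{b\,d\nu}{\nu}=b\ln\Big(1+\frac ca\Big).
\]
Integrating \eqref{eq:profile} against $\nu^{-2}\,d\nu$ therefore yields
\[
\sum_{\ell=1}^Ln_\ell\ln\Big(1+\frac{D_\ell}{s'}\Big)\ge N\ln\frac{N}{N-D}.
\]
Since $D_\ell/s'=dK_\ell/s$, this is \eqref{eq:entropy}. For equal groups, the left side of \eqref{eq:entropy} is at most $t\ln(1+d\kappa/s)$, which gives \eqref{eq:tradeoff}. \hfill$\square$

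\subsection{Proof of Theorem~\ref{thm:exact}}

Call a set $B$ of $K$ workers a \emph{basis} if $(\av_n)_{n\in B}$ is a basis of $\mathbb R^K$. For every $k$, some vector of the dual basis has a nonzero $k$th entry. After rescaling, we obtain $\lambda(B,k)\in[-1,1]^K$ that has a nonzero $k$th entry and is orthogonal to $\av_n$ for all but one $n\in B$.

We first show that there are $d$ disjoint bases. Suppose that disjoint bases $B_1,\ldots,B_j$ have been chosen, where $0\le j<d$, and that the vectors $\av_n$ of the remaining workers do not span $\mathbb R^K$. Then some nonzero $\lambda\in[-1,1]^K$ is orthogonal to all of them. Choose $k$ with $\lambda_k\ne0$. Apply Lemma~\ref{lem:cover} to $\lambda(B_1,k),\ldots,\lambda(B_j,k)$ and $d-j$ copies of $\lambda$. There are at most $j\le s$ exceptional workers, so the error is positive, which is a contradiction.

Let $U$ be the set of the $N-dK$ workers outside the disjoint bases $B_1,\ldots,B_d$. Fix $\ell$ and $k\in G_\ell$. For the vectors $\lambda(B_1,k),\ldots,\lambda(B_d,k)$, at most $d+|\W_\ell\cap U|$ workers of $\W_\ell$ are exceptional. Since the error is zero, Lemma~\ref{lem:cover} gives $|\W_\ell\cap U|\ge s+1-d$. Summing over $\ell$, we obtain
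\[
t(N-dK)\ge\sum_{n\in U}|\Lambda_n|=\sum_{\ell=1}^L|\W_\ell\cap U|\ge L(s+1-d),
\]
which is the claimed bound. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}

All constructions below use $g=1$ and a sufficiently small $\delta$. Note that $L=o(dK)$ and $s=dK/(\mu L)$.

\emph{Lower bounds.}
Corollary~\ref{cor:workers}, applied to $L$ isolated nodes, gives $N_\varepsilon(t)\le L(d\kappa+1+s)\le L(\mu+2)s$. Since $d/s=\mu/\kappa$, a scheme with $N=N_\varepsilon(t)$ has
\[
\theta^3=\frac{dN}{s^2}\le\frac{L\mu(\mu+2)}{\kappa}\to0 .
\]
Hence \eqref{eq:basic} and \eqref{eq:tradeoff} give the lower bounds in (a) and (b). If $N_\varepsilon(t)=(1+o(1))(dK+s)$, then $dK/N_\varepsilon(t)\to\mu L/(1+\mu L)$. The bound in (b) then forces $(1+\mu)^t\ge1+\mu L$, that is, $t\ge\lceil\tau\rceil$. Part (d) follows from Theorem~\ref{thm:exact}, because $d/s\to0$.

\emph{Upper bound in (a).}
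Arrange the functions in one path, and attach $dK+L+s$ workers to its deepest node. Then \eqref{eq:cond} holds.

\emph{Upper bounds for integer $\mu$.}
Corollary~\ref{cor:workers} allows $1+\mu$ children per node. A complete $(1+\mu)$-ary tree of height $t$ has $L_t=((1+\mu)^t-1)/\mu$ nodes. If $L_t$ divides $L$, a forest of $L/L_t$ such trees uses
\[
dK+L+\frac{Ls}{L_t}=\frac{dK}{1-(1+\mu)^{-t}}+L
\]
workers, which proves the tightness in (b). For arbitrary $L$ and $t=\lceil\tau\rceil$, we have $L_t\ge L$. All functions then fit into one tree of height at most $t$, which uses $dK+L+s$ workers. Thus, $t^*=\lceil\tau\rceil$.

\emph{Upper bound in (c) for general $\mu$.}
We have $\tau\ge1$, and we distinguish three cases. In each, we use one tree and $dK+L+s$ workers.

If $\mu\ge1$, allow $J=1+\lfloor\mu\rfloor$ children per node. Since $J^2\ge1+\mu$, the required height is $\lceil\log_J(1+(J-1)L)\rceil\le\lceil2\tau\rceil\le3\tau$.

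If $\mu<1$ and $\mu L\le1$, then $\ln(1+\mu L)\ge\mu L\ln2$ and $\ln(1+\mu)\le\mu$. Hence $\tau\ge L\ln2$, and the path used for (a) has height $L\le2\tau$.

If $\mu<1$ and $\mu L>1$, let $b=\lceil1/\mu\rceil\ge2$. Divide the functions into $\lceil L/b\rceil$ paths with $b$ nodes each, except that one path may be shorter. Arrange these paths as the vertices of a binary tree of height $h=\lceil\log_2(1+L/b)\rceil$, with the shorter path at a leaf. Each child path hangs from the deepest node of its parent path. If a path has $b'$ nodes and $e\le2$ child paths, attach $b'(d\kappa+1)+(1-e)s$ workers to its deepest node. This number is nonnegative because $bd\kappa\ge s$. As in Corollary~\ref{cor:workers}, condition \eqref{eq:cond} holds with equality at the top node of each path. It also holds at the other nodes of the path, which have the same workers and smaller subtrees.

The load is at most $bh$. Since $L/b\le\mu L$ and $\mu L>1$, we have $h\le2\log_2(1+\mu L)$. Since $\mu<1/(b-1)$, we have $(1+\mu)^b\le(b/(b-1))^b\le4$, that is, $b\le2/\log_2(1+\mu)$. Therefore, $bh\le4\tau$. \hfill$\square$

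\begin{thebibliography}{16}

\bibitem{lee} K. Lee, M. Lam, R. Pedarsani, D. Papailiopoulos, and K. Ramchandran, ``Speeding up distributed machine learning using codes,'' \emph{IEEE Transactions on Information Theory}, vol. 64, no. 3, pp. 1514--1529, 2018.

\bibitem{tandon} R. Tandon, Q. Lei, A. G. Dimakis, and N. Karampatziakis, ``Gradient coding: Avoiding stragglers in distributed learning,'' in \emph{Proc. ICML}, 2017, pp. 3368--3376.

\bibitem{lcc} Q. Yu, S. Li, N. Raviv, S. M. M. Kalan, M. Soltanolkotabi, and S. A. Avestimehr, ``Lagrange coded computing: Optimal design for resiliency, security, and privacy,'' in \emph{Proc. AISTATS}, 2019, pp. 1215--1225.

\bibitem{so} J. So, B. G\"uler, and A. S. Avestimehr, ``CodedPrivateML: A fast and privacy-preserving framework for distributed machine learning,'' \emph{IEEE Journal on Selected Areas in Information Theory}, vol. 2, no. 1, 2021.

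\bibitem{bacc} T. Jahani-Nezhad and M. A. Maddah-Ali, ``Berrut approximated coded computing: Straggler resistance beyond polynomial computing,'' \emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, vol. 45, no. 1, pp. 111--122, 2023.

\bibitem{gcc} P. Moradi, B. Tahmasebi, and M. A. Maddah-Ali, ``Learning-theoretic foundation for general coded computing: The straggler setting,'' arXiv:2608.28910, 2026.

\bibitem{bspline} R. Borah, J. Harshan, and V. Lalitha, ``Basis-spline assisted coded computing: Strategies and error bounds,'' arXiv:2601.10616, 2026.

\bibitem{kkk} W. Kim, S. Kruglik, and H. M. Kiah, ``Verifiable coded computation of multiple functions,'' \emph{IEEE Transactions on Information Forensics and Security}, vol. 19, pp. 8009--8022, 2024.

\bibitem{source} R. Borah, W. Kim, J. Harshan, S. Kruglik, and H. M. Kiah, ``Multiple-function approximated coded computing: Constructions and error bounds,'' arXiv:2610.16549, 2026.

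\bibitem{jeong} H. Jeong, A. Devulapalli, V. R. Cadambe, and F. Calmon, ``$\epsilon$-approximate coded matrix multiplication is nearly twice as efficient as exact multiplication,'' \emph{IEEE Journal on Selected Areas in Information Theory}, vol. 2, no. 3, 2021.

\bibitem{bini} D. Bini, ``Relations between exact and approximate bilinear algorithms. Applications,'' \emph{Calcolo}, vol. 17, pp. 87--97, 1980.

\bibitem{price} J. Wang, Z. Jia, and S. A. Jafar, ``Price of precision in coded distributed matrix multiplication: A dimensional analysis,'' arXiv:2105.07567, 2021.

\bibitem{csa} Z. Jia and S. A. Jafar, ``Cross subspace alignment codes for coded distributed batch computation,'' \emph{IEEE Transactions on Information Theory}, vol. 67, no. 5, 2021.

\bibitem{hier} B. Sasidharan, G. K. Agarwal, and P. V. Kumar, ``Codes with hierarchical locality,'' in \emph{Proc. IEEE ISIT}, 2015.

\bibitem{randriam} H. Randriambololona, ``An upper bound of Singleton type for componentwise products of linear codes,'' \emph{IEEE Transactions on Information Theory}, vol. 59, no. 12, 2013.

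\bibitem{blm} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press, 2013.

\end{thebibliography}
\end{document}
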